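# The Asymptotic Capacity of Weak Private Information Retrieval when Almost All Servers Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client retrieves one of $M$ files replicated on $N$ servers, and any $T<N$ colluding servers may learn a limited amount about its index. Anand, Seshadri, Krishnan and Kurri gave the first schemes for this setting. These either run the Sun-Jafar protocol on a random subset of the files or download the desired file from a single server. We prove converses that hold for all single-round, zero-error schemes with a uniform index, linear or not.

Our main result is that, as $T/N\to1$, the ratio of the capacity to the best rate of these schemes tends to $1$, uniformly in $M$ and in the leakage budget. This holds under maximal leakage. It also holds under mutual information leakage, provided the single-server download may contain several files. For example, if also $M(1-T/N)\to\mu\in(0,1]$, a fixed leakage of $\rho$ nats asymptotically yields the capacity of perfectly private retrieval from $Me^{-\rho}$ files.

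For all $N$, $T$ and $M$, we determine the optimal mutual information leakage to within four bits. When all answers have the same fixed length, we find the exact capacity at maximal leakage $\log(M/m)$ for each integer $1\le m\le M$. Finally, we show by an example that the capacities for collusion and for MDS-coded storage, which agree under perfect privacy, can differ under mutual information leakage.

## I. Introduction

A private information retrieval (PIR) protocol lets a client fetch one of $M$ files from $N$ servers without revealing which file it wants. Its *rate* is the file size divided by the expected download, and the *capacity* is the supremum of the achievable rates. When every server stores all the files and any $T$ servers may pool their queries, Sun and Jafar [1], [2] showed that the capacity is

$$C_{T\text{-PIR}}=\Big(1+\frac TN+\cdots+\Big(\frac TN\Big)^{M-1}\Big)^{-1}.\tag{1}$$

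Banawan and Ulukus [3] obtained the same expression, with $K$ in place of $T$, for non-colluding servers that store an $(N,K)$ MDS code. A cautious client would take $T$ close to $N$, since $T=N-1$ only requires one unknown server to be honest. This is also where (1) is smallest, and so where relaxing privacy can help the most.

Weak PIR (WPIR) allows a bounded leakage of the index, commonly measured by mutual information or by maximal leakage [4]. The single-server WPIR capacity is known under both metrics [5]. Schemes for non-colluding servers appear in [6]–[8], and for MDS-coded servers in [9]. A converse for non-colluding servers with restricted query and answer alphabets is given in [6]; it is tight under maximal leakage for two servers and two files.

WPIR with $T$-collusion was introduced by Anand, Seshadri, Krishnan and Kurri [10]. Their *Sun-Jafar-type* schemes run the protocol of [2] on a random subset of the files, or download the desired file cleanly from one server. Their explicit trade-offs use only the clean download and the full set of files. They later showed [11] that this choice is optimal *within their class* when $T/N\le0.79587$ (mutual information) or $T/N\le0.60199$ (maximal leakage), and that intermediate subset sizes can help beyond these thresholds. We know of no published converse for arbitrary $T$-collusion schemes under these metrics.

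Our results, and the sections in which they appear, are the following. Section III gives two non-asymptotic converses. Theorem 1 concerns maximal leakage $\log(M/m)$ with $m\le1/\log(N/T)$, and shows that the Sun-Jafar protocol on $m$ files is within a factor $N/T$ of capacity. It is exactly optimal among schemes whose answers have equal lengths, and the condition on $m$ can be dropped if that length is fixed. Theorem 2 finds the optimal mutual information leakage to within four bits, for all parameters.

Section IV contains the main result, Theorem 3. As $T/N\to1$, Sun-Jafar-type schemes achieve a fraction $1-o(1)$ of the capacity under either metric, uniformly in $M$ and in the leakage. For mutual information, we let the clean download contain several files. The central step is a list decoder for the coalition, whose list sizes define a Sun-Jafar-type scheme that is almost as good as the given protocol. Corollary 1 gives the limiting capacity explicitly.

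In Section V, Theorem 4 gives the limiting capacity for every fixed $T/N$ and $M$, when there are many servers and each sends a vanishing fraction of a file. Theorem 5 separates MDS-coded storage from collusion.

*Notation:* We write $[a:b]=\{a,\dots,b\}$, $\mathcal M=[1:M]$ and $(x)_+=\max(x,0)$. Logarithms are natural, so leakage is in nats, and $H_b$ is the binary entropy function. Throughout, $1\le T<N$, $M\ge2$, and

$$t=T/N,\qquad \epsilon=1-t,\qquad \gamma=\epsilon/t,\qquad D_m=(1-t^m)/\epsilon .$$

Note that $mt^m\le D_m\le\min(m,1/\epsilon)$.

## II. System Model and Preliminaries

Each server $l\in[0:N-1]$ stores the files $W_1,\dots,W_M$, which are independent and uniform on a finite alphabet of arbitrary size. The desired index $\theta$ is uniform on $\mathcal M$. The client generates queries $Q=(Q_l)_l$ from finite sets, with $(\theta,Q)$ independent of the files. Server $l$ returns an answer $A_l$, which is a function of $Q_l$ and the files and has a length $b_l$ determined by $Q_l$. The client must recover $W_\theta$ without error from $\theta$, $Q$ and the answers.

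Lengths and entropies of files and answers are measured in units of one file. The download is $D=\mathbb E\sum_lb_l$, and the rate is $1/D$.

### A. Privacy metrics and capacity

Let $\mathcal T$ be a uniformly random set of $T$ servers, independent of everything else. We call it the *coalition*, and $V=(\mathcal T,Q_{\mathcal T})$ its *view*. The metrics of [10] are

$$\rho^{\mathsf{MIL}}=I(\theta;V),\qquad \rho^{\mathsf{MaxL}}=\max_{|S|=T}\ \log\sum_{\boldsymbol q}\max_k\Pr(Q_S=\boldsymbol q\mid\theta=k).$$

The capacities $C^{\mathsf{MIL}}(\rho)$ and $C^{\mathsf{MaxL}}(\rho)$ are the suprema of the rates of protocols whose leakage is at most $\rho$.

Let $\alpha=\mathbb E\max_k\Pr(\theta=k\mid V)$. Then $1/M\le\alpha\le e^{\rho^{\mathsf{MaxL}}}/M$. A *guessing rule* is a nonnegative function $g$ on $\mathcal M$, computed from $V$, with $\sum_kg(k)\le1$. Every guessing rule satisfies

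$$\alpha\ge\mathbb E\,g(\theta),\qquad \rho^{\mathsf{MIL}}\ge\log M-\mathbb E\log\frac1{g(\theta)}.\tag{2}$$

### B. Summary of the Sun-Jafar-type schemes

For $m\in\mathcal M$, let $J$ be a uniformly random set of $m$ indices that contains $\theta$. We use two kinds of phases.

- In phase $\mathsf{SJ}_m$, the client announces $J$ and runs the $T$-private protocol of [2] on the files in $J$. Each server sends $D_m/N$, and the coalition's posterior is uniform on $J$. The download is $D_m$, and $\rho^{\mathsf{MIL}}=\rho^{\mathsf{MaxL}}=\log(M/m)$.
- In phase $\mathsf{Cl}_m$, the client downloads all the files in $J$ from one uniformly chosen server. The download is $m$, and $\rho^{\mathsf{MIL}}=t\log(M/m)$.

The client may draw a phase at random and announce it. The quantities $D$, $\rho^{\mathsf{MIL}}$ and $e^{\rho^{\mathsf{MaxL}}}$ then average over the phases. The schemes of [10] are the mixtures of $\mathsf{Cl}_1,\mathsf{SJ}_2,\dots,\mathsf{SJ}_M$. Phase $\mathsf{SJ}_1$ can always be replaced by $\mathsf{Cl}_1$ without loss. Phase $\mathsf{Cl}_m$ is the single-server scheme of [5], run at a random server.

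For $d\ge1$, we define two trade-off functions.

- $\Phi(d)$ is the least $\rho^{\mathsf{MIL}}$ of a mixture of all these phases with download at most $d$.
- $\Psi(d)$ is the least $\mathbb E[1/m]$ of a mixture of the phases $\mathsf{SJ}_m$ with download at most $d$.

Both are convex, nonincreasing and piecewise linear. For $d\ge D_M$ they equal $0$ and $1/M$, respectively. The rates achieved are

$$R^{\mathsf{MIL}}(\rho)=\frac1{\min\{d:\Phi(d)\le\rho\}},\qquad R^{\mathsf{MaxL}}(\rho)=\frac1{\min\{d:\Psi(d)\le e^\rho/M\}}.$$

### C. Entropies known to a coalition

Fix a realization of $(\theta,Q)$. For a set $S$ of servers and $U\subseteq\mathcal M$, define

$$h_S(U)=H(A_S\mid W_{\mathcal M\setminus U}),\qquad \partial_kh_S(U)=h_S(U\cup\{k\})-h_S(U\setminus\{k\}),$$

where only the files are random. The function $h_S$ depends only on the queries sent to $S$, so the coalition knows $h_S$ for every $S\subseteq\mathcal T$. We abbreviate

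$$h=h_{\mathcal T},\qquad \bar h=h_{[0:N-1]},\qquad z=h(\mathcal M),\qquad \bar z=\bar h(\mathcal M).$$

The symbol $\mathbb E_{\mathcal T}$ denotes the average over the coalition with $(\theta,Q)$ fixed.

**Claim 1.** *The following statements hold.*

1. *$\partial_kh_S(U)$ lies in $[0,1]$, is nonincreasing in $U$ and is nondecreasing in $S$. Also, $\partial_\theta\bar h(U)=1$.*
2. *If $U\subseteq U'$, then $h_S(U')-h_S(U)\ge\sum_{k\in U'\setminus U}\partial_kh_S(U')$.*
3. *If $S\subseteq S'$, then $0\le h_{S'}(U)-h_S(U)\le\sum_{l\in S'\setminus S}b_l$. In particular, $\mathbb E\bar z\le D$ and $\mathbb Ez\le tD$.*
4. *If $\theta\notin U$, then*

$$\mathbb E_{\mathcal T}\,h(U\cup\{\theta\})\ge t\,(1+\bar h(U)),\qquad \mathbb E_{\mathcal T}\,\partial_\theta h(U)\ge t-\epsilon\bar h(U).\tag{3}$$

*Proof:* Since the files are independent, $\partial_kh_S(U)=1-H(W_k\mid A_S,W_{\mathcal M\setminus(U\cup\{k\})})$. Part 1 follows from this identity and correctness. For part 2, add the elements of $U'\setminus U$ one at a time and use part 1. Part 3 is the chain rule.

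For part 4, Han's inequality [12] gives $\mathbb E_{\mathcal T}h(U\cup\{\theta\})\ge t\,\bar h(U\cup\{\theta\})=t(1+\bar h(U))$. Subtracting $h(U)\le\bar h(U)$ gives the second inequality. ∎

Inequality (3) is the recursion step of the converse in [2], applied to a single realization of the queries. There, perfect privacy allows the step to be iterated. We use it instead to build guessing rules.

## III. Converse Bounds for Finite Parameters

### A. Maximal leakage

The coalition can compute the nonincreasing sequence

$$f_k=1-\gamma\,h([1:k]),\qquad k\in[0:M],$$

which runs from $f_0=1$ to $f_M=1-\gamma z$. If $0<f_M<1$, let $g_0(k)=\log(f_{k-1}/f_k)/\log(1/f_M)$. Otherwise let $g_0=0$. This is a guessing rule.

**Lemma 1.** *Fix $(\theta,Q)$. If $z\le B<1/\gamma$ for every coalition, then*

$$\mathbb E_{\mathcal T}\,g_0(\theta)\ge\frac{\log(1/t)}{\log\frac1{1-\gamma B}}.$$

*Proof:* Every $f_k$ is at least $1-\gamma B>0$. Let $\phi=1-\gamma\bar h([1:\theta-1])$, which does not depend on $\mathcal T$. Then $f_{\theta-1}\ge\phi$, and (3) gives $\mathbb E_{\mathcal T}f_\theta\le t\phi$. In particular $\phi>0$. By Jensen's inequality,

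$$\mathbb E_{\mathcal T}\log\frac{f_{\theta-1}}{f_\theta}\ge\log\frac{\phi}{\mathbb E_{\mathcal T}f_\theta}\ge\log\frac1t .$$

The denominator of $g_0$ is at most $\log\frac1{1-\gamma B}$, and the lemma follows. ∎

Define $\varphi(x)=1/\log\frac1{1-x}$ for $0<x\le1-1/e$, and $\varphi(x)=e(1-x)_+$ for larger $x$. The first piece is convex, and the line $e(1-x)$ is its tangent at $1-1/e$. Hence $\varphi$ is convex, and it is strictly decreasing on $(0,1]$. Since $ue^{1-u}\le1$ for all $u$, we also have $\varphi(x)\le1/\log\frac1{1-x}$ on $(0,1)$.

**Theorem 1.** *Every protocol satisfies $e^{\rho^{\mathsf{MaxL}}}/M\ge\log(1/t)\,\varphi(\gamma D)$. Further, suppose that $\rho^{\mathsf{MaxL}}\le\log(M/m)$ for some $m\in\mathcal M$.*

1. *If $m\le1/\log(N/T)$, then $D\ge tD_m$.*
2. *If $m\le1/\log(N/T)$ and the $N$ answers always have equal lengths, then $D\ge D_m$.*
3. *If all answers have one fixed length, then $D\ge D_m$ with no condition on $m$.*

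*In cases 2 and 3, phase $\mathsf{SJ}_m$ attains the bound.*

*Proof:* Let $b=\sum_lb_l$. Lemma 1 with $B=b$ gives $\mathbb E_{\mathcal T}g_0(\theta)\ge\log(1/t)\varphi(\gamma b)$. This bound is trivial when $\gamma b\ge1$. The first assertion follows from (2) and Jensen's inequality.

If $m\log(1/t)\le1$, we obtain

$$\varphi(\gamma D)\le\frac1{m\log(1/t)}=\varphi(1-t^m).$$

Thus $\gamma D\ge1-t^m$, which is part 1. With equal lengths we may take $B=tb$. This replaces $\gamma D$ by $\epsilon D$ and proves part 2.

For part 3, we may assume $\epsilon D<1$, since $D_m\le1/\epsilon$. Lemma 1 with $B=tD$ gives $\log\frac1{1-\epsilon D}\ge m\log\frac1t$, that is, $D\ge D_m$. ∎

### B. Mutual information leakage

Let $i_k=\partial_kh(\mathcal M)$ and $c=\sum_{k\ne\theta}\partial_k\bar h(\mathcal M)$. The coalition forms a random set by including each $k$ independently with probability $i_k$, and picks a uniform element if the set is nonempty. Let $g_1(k)$ be the probability that it picks $k$.

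**Claim 2.** *We have $1+c\le\bar z\le M$ and $\mathbb E_{\mathcal T}\,i_\theta\ge1-\epsilon\bar z$. Further, for fixed $(\theta,Q,\mathcal T)$, we have $g_1(\theta)=i_\theta\,\mathbb E\frac1{1+Y}$ for a nonnegative integer random variable $Y$ with $\mathbb EY\le c$.*

*Proof:* The first statement follows from parts 1 and 2 of Claim 1. The second is (3) with $U=\mathcal M\setminus\{\theta\}$. For the third, let $Y$ count the included indices other than $\theta$, and use $i_k\le\partial_k\bar h(\mathcal M)$. ∎

For $0<\delta\le1/3$, put

$$\kappa_1(\delta)=\log\frac1{(1-\delta)(1-2\delta)},\qquad \kappa_2(\delta)=2\log\frac1\delta+\frac1e .$$

Note that $\kappa_1(\delta)\le2\log(1/\delta)$.

**Theorem 2.** *For every protocol and every $0<\delta\le1/3$,*

$$\rho^{\mathsf{MIL}}\ge\Phi(D)-\min\{\kappa_2(\delta),\ \kappa_1(\delta)+\kappa_2(\delta)\,\epsilon D\}.$$

*Hence the least leakage at download $D$ is within $\kappa_2(1/3)<2.57$ nats, which is less than four bits, of $\Phi(D)$.*

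*Proof:* Fix $(\theta,Q)$ and let $c'=(1-\delta)c$. Let $U$ contain each index independently with probability $\delta$, and put $j_k=\mathbb E_U\,\partial_kh(U)$. By Claim 1, $i_k\le j_k\le1$ and

$$\delta\sum_kj_k=\mathbb E_U\sum_{k\in U}\partial_kh(U)\le\mathbb E_U\,h(U)\le z .$$

Therefore $g_2(k)=\delta j_k/z$, taken as $0$ if $z=0$, is a guessing rule. So is

$$g=(1-2\delta)g_1+\delta g_2+\delta/M .$$

Part 2 of Claim 1 also gives $\mathbb E_U\,\bar h(U\setminus\{\theta\})\le\bar z-1-c'$. Together with (3) and Claim 2, this yields

$$\mathbb E_{\mathcal T}(1-i_\theta)\le x\triangleq\min(1,\epsilon\bar z),\qquad \mathbb E_{\mathcal T}(1-j_\theta)\le p\triangleq\min(1,\epsilon(\bar z-c')).\tag{4}$$

Let $\Lambda$ be the piecewise linear function that equals $\log(1+y)$ at the integers $y\ge0$. It is concave and increasing, with $\log y\le\Lambda(y)\le\log(1+y)$ and $\Lambda'(y)\le1/y$. By Claim 2 and Jensen's inequality,

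$$g_1(\theta)\ge i_\theta e^{-\Lambda(c)}\ge(1-\delta)\,i_\theta e^{-\Lambda(c')}.$$

It follows that $g(\theta)\ge i_\theta e^{-a_1}+(j_\theta-i_\theta)e^{-a_2}+(1-j_\theta)e^{-a_3}$, where

$$a_1=\Lambda(c')+\kappa_1,\qquad a_2=\log\bar z+2\log\tfrac1\delta,\qquad a_3=\log M+2\log\tfrac1\delta .$$

These satisfy $a_1\le a_2\le a_3$. Concavity of the logarithm and (4) now give

$$\begin{aligned}\mathbb E_{\mathcal T}\log\frac1{g(\theta)}&\le a_1+x(a_2-a_1)+p(a_3-a_2)\\&=(1-p)\Lambda(c')+p\log M+(x-p)\big(\log\bar z-\Lambda(c')\big)+(1-x)\kappa_1+2x\log\tfrac1\delta .\end{aligned}$$

Since $0\le x-p\le xc'/\bar z$, the third term is at most $x\frac{c'}{\bar z}\log\frac{\bar z}{c'}\le x/e$; it vanishes if $c'=0$. Hence

$$\log M-\mathbb E_{\mathcal T}\log\frac1{g(\theta)}\ge(1-p)\big(\log M-\Lambda(c')\big)-(1-x)\kappa_1-x\kappa_2.\tag{5}$$

The first term on the right is the leakage of a mixture of phases, as we now show. Since $p\ge\epsilon$, the number $s=(1-p)/t$ lies in $[0,1]$. With probability $1-s$, run $\mathsf{SJ}_M$. Otherwise run $\mathsf{Cl}_m$, where $m-1\in\{\lfloor c'\rfloor,\lceil c'\rceil\}$ has mean $c'$. This mixture leaks $(1-p)(\log M-\Lambda(c'))$, and its download is at most

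$$\frac{1-s}\epsilon+s(1+c')=\frac p\epsilon+sc'\le\bar z .$$

So the right side of (5) is at least $\Phi(\bar z)-\min\{\kappa_2,\ \kappa_1+\kappa_2\epsilon\bar z\}$. This is convex and nonincreasing in $\bar z$. Averaging over $(\theta,Q)$ and using (2) completes the proof. ∎

## IV. The Capacity under Heavy Collusion

We now let the coalition output a list of candidates for $\theta$, rather than a single guess.

### A. A list decoder for the coalition

Fix $0<\delta<1$. If $f_M<\delta$, let $\mathcal L=\mathcal M$. Otherwise let

$$\mathcal L=\{k\in\mathcal M:\ f_k\le t^{1-\delta}f_{k-1}\}.$$

In the rest of this subsection, $U=[1:\theta-1]$. Define

$$\xi=\big(t+t\,h(U)-h(U\cup\{\theta\})\big)_+=(f_\theta-tf_{\theta-1})_+/\gamma .$$

**Lemma 2.** *We have $\mathbb E\,D_{|\mathcal L|}\le D/(1-\delta)$ and $\Pr(\theta\notin\mathcal L)\le\mathbb E\xi/(t\delta)^2$.*

*Proof:* If $f_M<\delta$, then $\gamma z>1-\delta$, so $D_M\le1/\epsilon\le z/(t(1-\delta))$. Otherwise $f_M\le t^{(1-\delta)|\mathcal L|}$, and Bernoulli's inequality gives

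$$t^{|\mathcal L|}\ge(1-\gamma z)^{1/(1-\delta)}\ge1-\frac{\gamma z}{1-\delta}.$$

Again $D_{|\mathcal L|}\le z/(t(1-\delta))$. The first statement follows from $\mathbb Ez\le tD$.

If $\theta\notin\mathcal L$, then $f_{\theta-1}\ge\delta$ and

$$f_\theta-tf_{\theta-1}>t(t^{-\delta}-1)\delta\ge t\delta^2\log(1/t)\ge t\epsilon\delta^2 .$$

Thus $\xi>(t\delta)^2$, and Markov's inequality gives the second statement. ∎

By (3), the quantity inside the positive part in $\xi$ has nonpositive mean over the coalitions. It remains to control its fluctuations, and this is where privacy is used.

Removing a few servers from the coalition lowers the total entropy only a little, so it can noticeably affect only a few files. If the desired file were often one of these, the coalition could identify it. A private scheme therefore has small influences, and these force concentration. The use of influences together with a chain-rule identity is inspired by the analysis of codes on erasure channels in [13].

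**Lemma 3.** *Every protocol satisfies*

$$\mathbb E\xi\le\epsilon^2D+\min\Big\{\sqrt{\alpha\epsilon D},\ \frac{\rho^{\mathsf{MIL}}+\epsilon D}{\log M}\Big\}.$$

*Proof:* Write $u_k(S)=\partial_kh_S([1:k])$, so that $\sum_ku_k(S)=h_S(\mathcal M)$ and $\xi=(t-\epsilon h(U)-u_\theta(\mathcal T))_+$. Let $\mathcal T'$ be an independent copy of $\mathcal T$. By (3) and the monotonicity of $u_\theta$,

$$\begin{aligned}\xi&\le\epsilon\big(\bar h(U)-h(U)\big)+\big(\mathbb E_{\mathcal T'}u_\theta(\mathcal T')-u_\theta(\mathcal T)\big)_+\\&\le\epsilon\sum_{l\notin\mathcal T}b_l+\mathbb E_{\mathcal T'}\big[u_\theta(\mathcal T')-u_\theta(\mathcal T\cap\mathcal T')\big].\end{aligned}$$

Take expectations, and exchange $\mathcal T$ and $\mathcal T'$ in the last term. This gives $\mathbb E\xi\le\epsilon^2D+\mathbb Ey_\theta$, where

$$y_k=u_k(\mathcal T)-\mathbb E_{\mathcal T'}u_k(\mathcal T\cap\mathcal T')\in[0,1].$$

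Each $y_k$ is a function of the view $V$. By part 3 of Claim 1, $\sum_ky_k\le\epsilon\sum_{l\in\mathcal T}b_l$. Hence $\mathbb E\sum_ky_k\le\epsilon D$.

Let $\pi^*=\max_k\Pr(\theta=k\mid V)$. Then

$$\mathbb E[y_\theta\mid V]\le\min\Big(1,\ \pi^*\sum_ky_k\Big)\le\Big(\pi^*\sum_ky_k\Big)^{1/2},$$

and the Cauchy-Schwarz inequality gives $\mathbb Ey_\theta\le\sqrt{\alpha\epsilon D}$.

For the other bound, we use the Donsker-Varadhan inequality $\mathbb E_PG\le D_{\mathrm{KL}}(P\|P')+\log\mathbb E_{P'}e^G$. Take $P$ to be the law of $(\theta,V)$, $P'$ the product of its marginals, and $G=y_\theta\log M$. Since $M^y\le1+My$ on $[0,1]$,

$$\mathbb Ey_\theta\cdot\log M\le\rho^{\mathsf{MIL}}+\log\mathbb E\Big[\frac1M\sum_kM^{y_k}\Big]\le\rho^{\mathsf{MIL}}+\epsilon D.\qquad∎$$

Lists translate into leakage as follows. Let $\mathcal L'$ be any list computed from $V$ with $|\mathcal L'|\ge m_0\ge1$, and let $P_e=\Pr(\theta\notin\mathcal L')$. Guessing uniformly from $\mathcal L'$, and Fano's inequality, give respectively

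$$\mathbb E\frac1{|\mathcal L'|}\le\alpha+\frac{P_e}{m_0},\qquad \mathbb E\log\frac M{|\mathcal L'|}\le\rho^{\mathsf{MIL}}+H_b(P_e)+P_e\log\frac M{m_0}.\tag{6}$$

The left sides are the values of $\alpha$ and $\rho^{\mathsf{MIL}}$ for the scheme that runs $\mathsf{SJ}_m$ with $m$ distributed as $|\mathcal L'|$.

### B. Slopes of the achievable trade-offs

The next claim converts small errors in leakage into small errors in rate.

**Claim 3.** *Let $1\le d<D_M$, and let $-\sigma_\Psi$ and $-\sigma_\Phi$ be the right derivatives of $\Psi$ and $\Phi$ at $d$. Then*

$$\sigma_\Psi\ge\max\Big\{\frac{\Psi(d)}{2d},\ \frac{\epsilon^2}2\Big\},\qquad \sigma_\Phi\ge\max\Big\{\frac t{2d},\ \frac{t\epsilon}4\log(M\epsilon)\Big\}.$$

*Proof:* The linear piece to the right of $d$ starts at the point of a phase with some index $m<M$ and download at most $d$. All phases lie on or above the line through this piece. So the piece is at least as steep as the chord from its starting point to any phase with a larger download. We also use $t^{-m}\ge m(m+1)\epsilon^2/2$, which follows from the series for $(1-\epsilon)^{-m}$.

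For $\Psi$, the chord to $\mathsf{SJ}_{m+1}$ gives $\sigma_\Psi\ge t^{-m}/(m(m+1))\ge\epsilon^2/2$. Since $d\ge mt^m$ and $\Psi(d)\le1/m$, it also gives $\sigma_\Psi d\ge1/(m+1)\ge\Psi(d)/2$.

For $\Phi$, take the chord to the next phase of the same kind, and use $\log(1+1/m)\ge1/(2m)$. If the piece starts at $\mathsf{SJ}_m$, then $\sigma_\Phi\ge t^{-m}/(2m)$ and $d\ge mt^m$. If it starts at $\mathsf{Cl}_m$, then $\sigma_\Phi\ge t/(2m)$ and $d\ge m$. In both cases $\sigma_\Phi d\ge t/2$.

For the last bound, we may assume $M\epsilon\ge1$. If $m\epsilon\le\sqrt{M\epsilon}$, the chord to $\mathsf{SJ}_M$ gives

$$\sigma_\Phi\ge t\epsilon\log(M/m)\ge\tfrac{t\epsilon}2\log(M\epsilon).$$

Otherwise $m>1/\epsilon>d$, so the piece starts at $\mathsf{SJ}_m$. Then

$$\sigma_\Phi\ge\frac{t^{-m}}{2m}\ge\frac{m\epsilon^2}4\ge\frac\epsilon4\sqrt{M\epsilon}\ge\frac\epsilon4\log(M\epsilon).\qquad∎$$

### C. Asymptotic optimality of Sun-Jafar-type schemes

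**Theorem 3.** *For every $\eta>0$ there is an $\epsilon_0>0$ such that, whenever $0<1-T/N\le\epsilon_0$, the following hold for all $M\ge2$ and all $\rho\ge0$.*

- $R^{\mathsf{MaxL}}(\rho)\le C^{\mathsf{MaxL}}(\rho)\le(1+\eta)\,R^{\mathsf{MaxL}}(\rho)$.
- $R^{\mathsf{MIL}}(\rho)\le C^{\mathsf{MIL}}(\rho)\le(1+\eta)\,R^{\mathsf{MIL}}(\rho)$.

*Proof:* The lower bounds are achieved by the schemes of Section II-B. Suppose that an upper bound fails for some $\eta\in(0,1)$. Write $(F,\lambda)$ for $(\Psi,\alpha)$ or $(\Phi,\rho^{\mathsf{MIL}})$, according to the metric. Then there is a sequence of protocols with $\epsilon\to0$ and

$$\lambda<F(d),\qquad\text{where } d=(1+\eta)D .$$

Since $\lambda\ge F(D_M)$ always holds, we have $d<D_M\le\min(M,1/\epsilon)$.

Let $-\sigma$ be the right derivative of $F$ at $d$, and let $d'=(1+\eta/2)D$. By convexity,

$$F(D)-\lambda\ \ge\ F(d')-\lambda\ >\ \eta\,\sigma D/2.\tag{7}$$

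As $d\le2D$, Claim 3 gives $\sigma D\ge\alpha/4$ under maximal leakage and $\sigma D\ge t/4$ under mutual information. After passing to a subsequence, one of the following three cases holds. We contradict (7) in each.

*Case 1: Maximal leakage, with $\epsilon D\to0$.* Let $m=\lfloor D\rfloor<M$ and

$$r(u)=\frac{2m+1-u}{m(m+1)} .$$

This line meets $1/u$ at $u=m$ and $u=m+1$, so $1/u\ge r(u)$ for all positive integers $u$. By Claim 2,

$$\mathbb E_{\mathcal T}\,g_1(\theta)\ge(1-\epsilon\bar z)\,r(\bar z)_+\ge(1-3\epsilon D)\,r(\bar z)_+,$$

since $r(\bar z)>0$ only if $\bar z<3D$. Averaging gives $\alpha\ge(1-3\epsilon D)\,r(D)$ once $3\epsilon D<1$.

Mixing $\mathsf{SJ}_m$ and $\mathsf{SJ}_{m+1}$ with mean index $D$ shows that $\Psi(D)\le r(D)$. Hence $\Psi(D)-\alpha\le o(\alpha)=o(\sigma D)$, which contradicts (7).

*Case 2: Mutual information, with $\epsilon D\to0$ or $M\epsilon\to\infty$.* In either event, Claim 3 gives $\epsilon D=o(\sigma D)$. By Theorem 2, for each fixed $\delta$,

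$$\Phi(D)-\rho^{\mathsf{MIL}}\le\big(4\kappa_1(\delta)+o(1)\big)\,\sigma D .$$

Since $\kappa_1(\delta)\to0$ as $\delta\to0$, this contradicts (7).

*Case 3: For some constant $c_0>0$, we have $\epsilon D\ge c_0$ and, under mutual information, also $M\epsilon\le1/c_0$.* Here $M>D\to\infty$. Under maximal leakage, $\alpha<\Psi(D)\le1/\lfloor D\rfloor\to0$. Under mutual information, $\rho^{\mathsf{MIL}}<\Phi(D)\le\log(M/\lfloor D\rfloor)$, which is bounded. As $\epsilon D<1$, Lemma 3 gives $\mathbb E\xi\to0$ under both metrics.

Fix $\delta\in(0,1)$ with $\frac1{1-\delta}+\frac{2\delta}{c_0}\le1+\frac\eta2$, and let $m_0=\lceil\delta/\epsilon\rceil$. Eventually $m_0\le2\delta D/c_0\le M$. Form $\mathcal L'$ by padding $\mathcal L$ to size $m_0$ whenever it is shorter. By Lemma 2, $P_e\to0$ and

$$\mathbb E\,D_{|\mathcal L'|}\le\frac D{1-\delta}+m_0\le d' .$$

Thus the scheme that runs $\mathsf{SJ}_m$ with $m$ distributed as $|\mathcal L'|$ has download at most $d'$.

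Under maximal leakage, (6) gives $\Psi(d')-\alpha\le\epsilon P_e/\delta=o(\epsilon)$, whereas $\sigma D\ge c_0\epsilon/2$ by Claim 3. Under mutual information, $M/m_0\le1/(c_0\delta)$, so (6) gives $\Phi(d')-\rho^{\mathsf{MIL}}\le o(1)$, whereas $\sigma D\ge t/4$. Both contradict (7). ∎

### D. Explicit form of the capacity

**Corollary 1.** *Fix $\rho\ge0$. Let $T/N\to1$ and $M\epsilon\to\mu\in(0,\infty)$. Under either metric,*

$$\frac{\epsilon}{C(\rho)}\longrightarrow\inf_X\ \mathbb E\big[1-e^{-X}\big].\tag{8}$$

*The infimum is over random variables $X\in(0,\mu]$ with $\mathbb E\log(\mu/X)\le\rho$ for mutual information, and with $\mathbb E[\mu/X]\le e^\rho$ for maximal leakage. If $\mu\le1$ (mutual information) or $\mu\le2$ (maximal leakage), then*

$$C(\rho)\sim\frac{1-T/N}{1-\exp(-\mu e^{-\rho})}.\tag{9}$$

*Proof:* By Theorem 3, it suffices to prove (8) for $R(\rho)$. Uniformly in $m\in\mathcal M$, we have $\epsilon D_m=1-e^{-\mu m/M}+o(1)$. Given a feasible $X$, running $\mathsf{SJ}_m$ with $m=\lceil MX/\mu\rceil$ meets the leakage constraint and has $\epsilon D\to\mathbb E[1-e^{-X}]$.

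Conversely, a feasible mixture of phases $\mathsf{SJ}_m$ gives the feasible variable $X=\mu m/M$. Under mutual information, we first replace each $\mathsf{Cl}_m$ by $\mathsf{SJ}_m$. This does not increase the download, and it raises the leakage to at most $\rho/t$. The change is harmless if $\rho=0$. It is also harmless if $\rho>0$, because the infimum is convex in $\rho$ and hence continuous there. This proves (8).

The function $1-e^{-X}$ is convex in $\log X$ for $X\le1$, and convex in $1/X$ for $X\le2$. In these ranges, Jensen's inequality shows that the constant $X=\mu e^{-\rho}$ is optimal. This gives (9). ∎

**Remark 1.** Expression (9) is asymptotically (1) with $Me^{-\rho}$ files. In this regime, the explicit trade-offs of [10] use the clean download with vanishing probability, so their rate is asymptotic to $\epsilon/(1-e^{-\mu})$ for every fixed $\rho$. The gain from leakage comes from the intermediate subset sizes, and it grows without bound as $\rho$ increases.

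## V. Lightly Loaded Servers and MDS-Coded Servers

### A. Any collusion ratio with lightly loaded servers

The list decoder also works for fixed $T/N$, provided that no server carries a substantial part of the download.

**Theorem 4.** *Fix $M$, $\rho\ge0$ and a rational $t\in(0,1)$, and let $N\to\infty$ with $T=tN$. Allow only protocols in which every answer has length at most $\beta_N$, where $\beta_N\to0$ and $N\beta_N\ge1/\epsilon$. Under either metric, the capacity converges to*

$$\max\ \frac{1-t}{1-\mathbb E[t^m]} .$$

*The maximum is over random $m\in\mathcal M$ with $\mathbb E\log(M/m)\le\rho$ for mutual information, and with $\mathbb E[M/m]\le e^\rho$ for maximal leakage.*

*Proof:* The phases $\mathsf{SJ}_m$ meet the length constraint, so this rate is achievable. For the converse, we may assume $D\le D_M$.

Fix $(\theta,Q)$ and let $G(\mathcal T)=h_{\mathcal T}([1:\theta])$. By (3), $\xi\le(\mathbb E_{\mathcal T}G-G)_+$. By Claim 1, exchanging $l\in\mathcal T$ for $l'\notin\mathcal T$ changes $G$ by at most $\max(b_l,b_{l'})$. The Poincaré inequality for uniform $T$-subsets, given by the spectral gap computed in [14], states that

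$$\operatorname{Var}G\le\frac1{2N}\,\mathbb E_{\mathcal T}\sum_{l\in\mathcal T,\ l'\notin\mathcal T}\big(G(\mathcal T)-G(\mathcal T\cup\{l'\}\setminus\{l\})\big)^2 .$$

The right side is at most $t\epsilon\sum_lb_l^2$. Hence $\mathbb E\xi\le\sqrt{\beta_ND}$.

Apply Lemma 2 with $\delta=\beta_N^{1/8}$. The list misses $\theta$ with probability $o(1)$, so it is also empty with probability $o(1)$. Replace an empty list by $\{1\}$, and let $m$ be the resulting list size. Then $\mathbb ED_m\le D+o(1)$. By (6) with $m_0=1$, the variable $m$ meets the leakage constraint up to $o(1)$. The distributions on $\mathcal M$ form a compact set, so passing to a limit point completes the proof. ∎

### B. MDS-coded storage is not equivalent to collusion

With $K=T$, the perfect-privacy capacities for MDS-coded storage and for collusion coincide [2], [3]. So do the achievable trade-offs in [10]. The WPIR capacities, however, can differ. As in [10], leakage for MDS-coded servers is the average of $I(\theta;Q_l)$ over single servers.

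**Theorem 5.** *Let $K=T=N-1$, $M=100N$ and $\rho=4.62$ nats. For all sufficiently large multiples $N$ of $20$, there is a WPIR scheme for $(N,K)$-MDS-coded storage with mutual information leakage at most $\rho$, whose rate exceeds $1.09$ times the $T$-collusion capacity $C^{\mathsf{MIL}}(\rho)$.*

*Proof:* Use the single parity-check code over a finite field. Each file has $N-1$ symbols, and server $l$ stores a symbol $w_{k,l}$ of file $k$, where $\sum_lw_{k,l}=0$.

The client picks distinct servers $l_1,\dots,l_{N/4}$ uniformly at random, together with a uniform $\frac N4\times M$ matrix. Server $l_i$ receives this matrix with $1$ added to entry $(i,\theta)$, and the other servers receive it unchanged. Each server returns the product of its matrix with its stored vector. Summing row $i$ over all servers reveals $w_{\theta,l_i}$. This masking step is the one used in [15].

In addition, each server $l$ is asked for its symbols of a set $J_l$ of $N/10$ files. The set is uniform among those that omit $\theta$ if $l\in\{l_1,\dots,l_{N/4}\}$, and among those that contain $\theta$ otherwise. The client thus obtains every $w_{\theta,l}$, and $D=0.35N^2/(N-1)$.

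The matrix seen by server $l$ is independent of $(\theta,J_l)$. So the leakage is

$$I(\theta;J_l)=\tfrac34\log\frac{3/4}{0.001}+\tfrac14\log\frac{1/4}{0.999}<4.62 .$$

For collusion, apply Corollary 1 with $\epsilon=1/N$ and $\mu=100$. Consider the function $\log(100/x)-7.5(e^{-x}-e^{-100})$ on $(0,100]$. Its derivative vanishes only at the two roots of $xe^{-x}=2/15$. It decreases to a local minimum greater than $0.04$ near $x=0.156$, then increases, and then decreases to $0$ at $x=100$. It is therefore nonnegative.

Every feasible $X$ in (8) thus satisfies $\mathbb E[1-e^{-X}]\ge1-e^{-100}-4.62/7.5>0.383$. Since $0.383/0.35>1.09$, the theorem follows. ∎

## VI. Conclusion

We have determined the capacity of $T$-collusion WPIR up to a factor that tends to $1$ as $T/N\to1$, under both leakage metrics and uniformly in the number of files and the leakage. The Sun-Jafar-type schemes attain it in this sense, with multi-file clean downloads added in the case of mutual information.

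The main result is asymptotic, and its proof gives no rate of convergence. The exact capacity at general finite parameters, with unequal answer lengths, is not determined here. Our converses also do not cover MDS-coded storage. By Theorem 5, the capacity of that setting under mutual information leakage must take a different form.

## References

[1] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[2] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[3] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[4] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

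[5] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[6] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "Multi-server weakly-private information retrieval," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[7] C. Qian, R. Zhou, C. Tian, and T. Liu, "Improved weakly private information retrieval codes," in *Proc. IEEE ISIT*, 2022.

[8] W. Zhao, Y.-S. Huang, R. Zhou, and C. Tian, "Weakly private information retrieval from heterogeneously trusted servers," arXiv:2402.17940.

[9] A. O. Orvedal, H.-Y. Lin, and E. Rosnes, "Weakly-private information retrieval from MDS-coded distributed storage," arXiv:2401.09412.

[10] C. Anand, J. Seshadri, P. Krishnan, and G. R. Kurri, "Sun-Jafar-type schemes for weak private information retrieval," arXiv:2501.11505.

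[11] C. Anand, J. Seshadri, P. Krishnan, and G. R. Kurri, "Converse bounds for Sun-Jafar-type weak private information retrieval," arXiv:2601.10643.

[12] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, no. 2, 1978.

[13] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. L. Urbanke, "Reed-Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[14] P. Diaconis and M. Shahshahani, "Time to reach stationarity in the Bernoulli-Laplace diffusion model," *SIAM J. Math. Anal.*, vol. 18, no. 1, 1987.

[15] R. Tajeddine, O. W. Gnilke, and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.
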